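\documentclass[oneside,11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\tO}{\widetilde O}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{Set Containment Search Below the Hashing Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Asymmetric minwise hashing indexes $n$ sets of size at most $M$ so that a query sharing $S_0$ elements with some set retrieves a set sharing at least $cS_0$. It uses space $n^{1+\rho}$ and time $n^{\rho}$. Later schemes lowered $\rho$, but for small $c$ they remain at $(1-o(1))\beta$, where $\beta=\log(M/S_0)/\log(1/c)$. This value is optimal in the list-of-points model of hashing, even on random data. We improve it by a constant factor, on worst-case data, whenever the queries are shorter than $M$ by a constant factor. For queries contained in a stored set we obtain $\rho=\frac{11}{15}\beta$, and $\rho=\frac23\beta$ if the query has few approximate answers. With near-linear space the query exponents are $\frac{11}{4}\beta$ and $2\beta$, compared with $4\beta$ from the known space reduction for locality sensitive hashing. Our index recomputes its buckets by function inversion. The main new step assigns weights to the elements of each set so that the set can avoid its popular keys. This lets us go below the cubic cost of general-purpose inversion.
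\end{abstract}

\section{Introduction}

Matching a short description against long records, or tracing a passage to the document it was taken from, is a search by set overlap. Each record is a set of words or shingles, and a good answer contains much of the query, however long the record is. Shrivastava and Li~\cite{SL} adapted minwise hashing to this task by padding the stored sets to a common size.

\subsection{Binary Inner Product Search and Containment Search}

We are given a collection $\cC$ of $n$ nonempty subsets of $\Omega=\{1,\dots,D\}$, each of size at most $M$. Queries are sets $q$ of size at most $f$. We fix an integer threshold $S_0$ with $1\le S_0\le f\le M$ and an approximation ratio $0<c<1$. If some $x\in\cC$ has $|q\cap x|\ge S_0$, we must find a set with overlap at least $cS_0$. The case $f=S_0$, where the query lies inside a stored set, is \emph{full containment}. Throughout,
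\begin{equation}
\alpha=\frac{\ln(f/S_0)}{\ln(1/c)}\ \le\ \beta=\frac{\ln(M/S_0)}{\ln(1/c)}.
\end{equation}

\subsection{Shortcomings of Hashing Based Approaches}

A hashing scheme must store a record under some key that the query can also produce. A key made of $k\approx\ln n/\ln(1/c)$ elements removes the poor matches. The record does not know which part of it will be queried, so it is stored under about $(M/S_0)^k=n^{\beta}$ keys. A short query has only $n^{\alpha}$ keys to look up. Thus space is the bottleneck. For small $c$, hashing cannot use the spare query time to save a significant amount of space (Theorem~\ref{thm:lower}).

\subsection{Our Contributions}

We give a data structure with space $n^{1+\rho}$ and query time $n^{\rho}$, up to lower order factors, for
\[
\rho=\frac{5\alpha+11\beta}{\alpha+15\beta}\,\beta .
\]
If few sets have overlap at least $cS_0$, it reports all sets with overlap at least $S_0$ with the smaller exponent $(\alpha+2\beta)/3$. Both bounds are points on trade-offs that extend to near-linear space (Theorem~\ref{thm:main}). For all fixed ratios $S_0:f:M$ with $f<M$ and all small enough $c$, both are below the exponents of asymmetric minhash~\cite{SL}, Chosen Path~\cite{CP}, supermajorities~\cite{AK}, and every other list-of-points data structure.

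The idea of replacing hash tables by function inversion is due to McCauley~\cite{McC}. Saving a factor $T$ in space costs a factor $T^3$ in time for general functions, but only $T^2$ for functions with few collisions. On worst-case data, our keys have many collisions. We show that one weight per element, found by convex optimization, lets each set discard keys so that few collisions remain. At the same time, every query that itself has few collisions keeps most of its keys.

The improvement is asymptotic and concerns small $c$. We claim none for $c$ close to $1$, and none in the balanced exponent when $f=M$.

\section{Background}

\subsection{$c$-Approximate Near Neighbor Search}

\begin{mydef}
A set $x$ is \emph{near} the query $q$ if $|q\cap x|\ge cS_0$, and \emph{far} otherwise. A data structure solves $c$-NN if, for each fixed query having overlap at least $S_0$ with some stored set, it returns a near set with probability at least $1-1/n$.
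\end{mydef}

We work on a word RAM. The notation $\tO(\cdot)$ hides factors polynomial in $M$, $\log n$, $\log D$ and $1/(1-c)$. Space and time bounds hold in expectation over the random choices of the data structure.

\subsection{Asymmetric Minwise Hashing and Its Successors}

The main theorem of~\cite{SL} gives space $n^{1+\rho}$ and query time about $n^\rho$ for
\begin{equation}\label{eq:mh}
\rho_{MH\text{-}ALSH}=\frac{\log\frac{S_0}{M+f-S_0}}{\log\frac{cS_0}{M+f-cS_0}} .
\end{equation}
It is stated there for $f=M$, and the sharper form~\eqref{eq:mh} appears in the comparisons of that paper. The Chosen Path scheme of Christiani and Pagh~\cite{CP} uses random sequences of elements as keys. After padding it has exponent $\beta/(1+\beta)$. Ahle and Knudsen~\cite{AK} improved on both schemes with supermajority filters. They also proved lower bounds in the following model of Andoni, Laarhoven, Razenshteyn and Waingarten~\cite{ALRW}, which covers the schemes above.

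\begin{mydef}
A \emph{list-of-points} data structure chooses, independently of $\cC$, families of sets $\mathcal{A}_1,\mathcal{A}_2,\dots$ and an index set $I(q)$ for each query. It stores the lists $\mathcal{A}_j\cap\cC$, and a query scans those with $j\in I(q)$. Its space is at least $\sum_j|\mathcal{A}_j\cap\cC|$, and its query time is $\sum_{j\in I(q)}(1+|\mathcal{A}_j\cap\cC|)$.
\end{mydef}

Andoni, Jiang and Zharkov~\cite{AJZ} recently gave data-dependent algorithms for a different range of set similarity parameters, arising from approximate orthogonal vectors.

\subsection{Function Inversion}

Hellman~\cite{Hel} inverts a random function on $N$ points with space about $N/T$ and time about $T^2$. Fiat and Naor~\cite{FN} analyzed the method in terms of the collision probability of the function. By storing popular values separately, they obtained time $T^3$ for every function. McCauley~\cite{McC} deduced that an LSH with exponent $\rho$ gives space $n^{1+\rho-s}$ and time $n^{\rho+3s}$. He also used inversion to beat list-of-points bounds for Euclidean search in near-linear space. Dinur, Golovnev, Yan and Zhu~\cite{DGYZ} reduced the cost of reporting many preimages, with the cubic term remaining. Bibbens, Borevitz and McCauley~\cite{BBM} applied inversion to text indexing with mismatches.

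We prove the inversion lemma that we need. Its hash function comes from the following result.

\begin{fact}[Kedlaya and Umans~\cite{KU}]\label{fact:KU}
A univariate polynomial of degree $d$ over a finite field $\mathbb{F}$ can be preprocessed, in time and space $d^2\,\mathrm{polylog}|\mathbb{F}|$, so that it can be evaluated at any point in time $\mathrm{polylog}(d|\mathbb{F}|)$.
\end{fact}

A random polynomial over a large field of characteristic two therefore gives a $2T$-wise independent function on strings of $\tO(1)$ bits. It takes space $\tO(T^2)$ and is evaluated in time $\tO(1)$. One such function will be shared by all the indexes below, and we count its space once, in the proof of Theorem~\ref{thm:main}.

\section{A Construction of an Index with Implicit Buckets}\label{sec:index}

\subsection{Random Paths}

Our keys are those of Chosen Path, except that we draw them from a layered graph so that they can be numbered efficiently. Fix integers $\ell\ge1$ and $S\ge\ell^2$. A \emph{path} is a sequence $\pi\in\Omega^\ell$, and it \emph{lies in} $x$ if $\pi\in x^\ell$. Put $\pi_0=*$. Open each edge $(t,i,j)\in[\ell]\times(\Omega\cup\{*\})\times\Omega$ independently with probability $1/S$. A path, or a prefix of one, is \emph{open} if all its edges $(t,\pi_{t-1},\pi_t)$ are open.

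For $m$ stored sets we generate only the $\tO(m)$ edges used by paths lying in those sets, and treat the other edges as closed. Any set $x$ contains at most $(|x|/S)^\ell$ open paths in expectation. Dynamic programming over the layers counts them, and finds the one of any given lexicographic rank, in time polynomial in $|x|$ and $\ell$. In all our uses $\ell=\tO(1)$.

\begin{lemma}\label{lem:path}
Let $A$ be a subset of a stored set with $|A|=S$, and let $G$ contain at least half of $A^\ell$. Then $G$ contains an open path with probability at least $\frac1{12(\ell+1)}$.
\end{lemma}
\begin{proof}
Let $Y$ count the open paths in $G$, so that $\E Y\ge1/2$. For $E\subseteq[\ell]$, at most $S^{2\ell-|E|}$ pairs of paths in $A^\ell$ agree exactly in the positions $E$. Such a pair shares $|E|-r(E)$ edges, where $r(E)$ counts the maximal intervals of $E$ that do not contain $1$. The set $E$ is determined by its initial interval, possibly empty, and by its other maximal intervals, for which there are at most $\ell^2$ candidates. Hence
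\[
\E Y^2\le\sum_E S^{-r(E)}\le(\ell+1)(1+1/S)^{\ell^2}\le3(\ell+1).
\]
Now use $\Pr(Y>0)\ge(\E Y)^2/\E Y^2$.
\end{proof}

\subsection{Inverting a Function with Few Collisions}

The next lemma is a form of the method of Hellman, Fiat and Naor.

\begin{lemma}\label{lem:inv}
Let $N$ be a power of two with $\log N=\tO(1)$, and let $T\ge1$ be an integer. Let $F$ be a function on $[N]$, computable in time $\tO(1)$, with $\sum_y|F^{-1}(y)|^2\le\omega N$. There is a randomized table of size $\tO(N/T)$ that, given $y$, outputs a list of elements of $[N]$ in time $\tO(\omega T^2)$. Each $e^*$ with $|F^{-1}(F(e^*))|\le\omega T$ is listed on input $F(e^*)$ with probability at least $1/6$.
\end{lemma}
\begin{proof}
If $N<4\omega T^2$, output all of $[N]$. Otherwise put
\[
p=\lfloor N/(4\omega T^2)\rfloor,\qquad J=\lceil N/(pT)\rceil,\qquad \lambda=JpT/N\in[1,2].
\]
Let $g$ be $2T$-wise independent with values in $[N]$. For $j\in[J]$ and $i\in[p]$, chain $(j,i)$ is the sequence $e_1,\dots,e_T$ given by $e_1=g(j,\mathrm{start}_i)$ and $e_{t+1}=g(j,F(e_t))$. Here the labels $\mathrm{start}_i$ differ from all values of $F$. The \emph{keys} of the chain are $F(e_1),\dots,F(e_T)$. A chain is \emph{clean} if its keys are distinct and occur on no other chain with the same $j$. We store the index of every clean chain under the pair $(j,F(e_T))$.

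Given $y$, do the following for each $j$. Starting from $y$, apply $y'\mapsto F(g(j,y'))$ at most $T-1$ times. At the first value stored for $j$, possibly $y$ itself, regenerate that chain, output its elements, and stop. If $e^*$ is on a clean chain, the walk from $F(e^*)$ follows it to its end and meets no other stored key on the way. So $e^*$ is output. There are at most $Jp\le2N/T$ stored chains, and the query takes $O(JT)=O(\omega T^2)$ steps.

Each event in the following estimates involves at most two chains, hence at most $2T$ adaptive evaluations of $g$. It therefore has the same probability as for a fully random $g$. Fix $(j,i,t)$. Let $\mathcal{E}$ be the event that chain $(j,i)$ has distinct keys and $e_t=e^*$. Each sequence with distinct keys occurs with probability $N^{-T}$. Two independent uniform elements have the same key with probability at most $\omega/N$, and a uniform element has key $F(e^*)$ with probability at most $\omega T/N$. Thus
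\[
\frac1N\Big(1-\frac{2\omega T^2}N\Big)\le\Pr(\mathcal{E})\le\frac1N .
\]
Given chain $(j,i)$, another chain $(j,i')$ can first reach one of its keys only through a fresh evaluation of $g$. This has conditional probability at most $\frac TN\sum_u|F^{-1}(F(e_u))|$. Summing over the sequences in $\mathcal{E}$, the probability that $\mathcal{E}$ holds and the two chains share a key is at most $\frac1N\cdot\frac TN\cdot2\omega T$. So $\mathcal{E}$ holds with a clean chain with probability at least $(1-2p\omega T^2/N)/N\ge1/(2N)$.

Let $Y$ count the triples $(j,i,t)$ for which this happens. Then $\E Y\ge\lambda/2$. At most one triple is counted for each $j$, and two triples with different $j$ are both counted with probability at most $N^{-2}$. Hence $\E Y^2\le\E Y+\lambda^2$, and
\[
\Pr(Y>0)\ge\frac{(\E Y)^2}{\E Y+\lambda^2}\ge\frac{\lambda}{2+4\lambda}\ge\frac16 .\qedhere
\]
\end{proof}

\subsection{The Path Index}

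Let $\cB$ be a family of $m\le n$ sets of size at most $M$. Choose lengths $1\le k\le\ell$, an integer $S$ with $\ell^2\le S\le f$, a cap $U\in[8,\infty]$, an integer $T\ge1$ and a number $\omega\ge1$. Suppose each $x\in\cB$ has a test, taking $\tO(1)$ space and time, that \emph{accepts} some of the paths in $x^\ell$. The tests are fixed before the edges are opened.

Let $B(\pi)$ be the number of sets of $\cB$ in which $\pi$ lies. A sequence of length $k$ is \emph{crowded} if it lies in more than $U$ sets of $\cB$. A path is crowded if its prefix of length $k$ is. A pair $(x,\pi)$ with $\pi\in x^\ell$ is \emph{active} if $x$ accepts $\pi$ and $\pi$ is not crowded. Given a query $q$, a path $\pi\in x^\ell$ is \emph{good for $x$} if either
\begin{enumerate}[(a)]
\item $(x,\pi)$ is active and $B(\pi)\le\omega T$, or
\item $\pi$ is crowded and its prefix of length $k$ lies in at most eight far sets of $\cB$.
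\end{enumerate}
To \emph{examine} a set means to compute its overlap with $q$.

\begin{theorem}\label{thm:index}
Suppose that
\begin{equation}\label{eq:coll}
\sum_{(x,\pi)\ \mathrm{active}}B(\pi)\le\omega\,mM^\ell .
\end{equation}
Then there is an index with
\[
\text{space }\ \tO\Big(m\Big[1+\frac{(M/S)^k}{U}+\frac{(M/S)^\ell}{T}\Big]\Big)
\quad\text{and query time }\ \tO\big((f/S)^\ell\,\omega T^2\big)
\]
that has the following property. Let $x\in\cB$ and $A\subseteq q\cap x$ with $|A|=S$, and suppose that at least half of $A^\ell$ is good for $x$. Then with probability $\Omega(1/\ell)$ the query examines $x$ or a near set. If $U=\infty$, it examines $x$ with this probability.
\end{theorem}
\begin{proof}
Store each open crowded prefix in a dictionary, together with nine sets in which it lies. The expected number of these prefixes is at most $m(M/S)^k/U$.

An \emph{entry} is a pair $(x,\pi)$ with $\pi\in x^\ell$ open. Number the entries by set and then lexicographically. After storing cumulative counts for the $m$ sets, we can recover an entry from its number in time $\tO(1)$. Let $N$ be the least power of two that is at least both the number of entries and $m(M/S)^\ell$. Then $\E N=O(m(M/S)^\ell)$. Let $F$ map an active entry $(x,\pi)$ to $\pi$, and map every other element of $[N]$ to a label of its own. The tests and the dictionary let us compute $F$ in time $\tO(1)$.

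We have $\sum_y|F^{-1}(y)|^2\le N+X$, where $X$ is the sum of $B(\pi)$ over active entries. By~\eqref{eq:coll}, $\E X\le\omega m(M/S)^\ell$. If $X$ exceeds $24(\ell+1)$ times this bound, we build no table. Otherwise we apply Lemma~\ref{lem:inv} with $25(\ell+1)\omega$ in place of $\omega$.

The query lists the open paths $\pi\in q^\ell$. For each, it examines any sets stored with its prefix, and the sets of the entries that the table outputs on input $\pi$. This gives the stated time.

By Lemma~\ref{lem:path} and Markov's inequality, with probability at least $\frac1{24(\ell+1)}$ the table is built and some good path in $A^\ell$ is open. Fix the edges and such a path. In case (a), Lemma~\ref{lem:inv} finds $x$ with probability at least $1/6$. In case (b), one of the nine stored sets is near. Case (b) cannot occur if $U=\infty$.
\end{proof}

\subsection{Shortcomings}\label{sec:cubic}

Suppose that all paths are accepted and $k=\ell$. To save a factor $T$ in space we take $U=8T$. Then~\eqref{eq:coll} holds with $\omega=8T$, and the time per key is $T^3$, as in~\cite{FN}. In near-linear space this leads to the query exponent $\alpha+3\beta$. Collisions slow down every query, including one whose own keys identify a single set. To do better, a set must recognize its popular keys with much less than one bit of storage per key.

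\section{The Weighted Path Index}

\subsection{Choosing the Weights}

For $\nu\in[0,1]^x$, write $\nu(y)=\sum_{i\in x\cap y}\nu_i$ for a set $y$, and $\nu[\pi]=\prod_t\nu_{\pi_t}$ for a sequence $\pi$ lying in $x$. Let $\nu_A$ be the uniform distribution on $A$. The starting point is the identity
\begin{equation}\label{eq:convex}
\sum_{\pi\in x^\ell}\nu[\pi]\,B(\pi)=\sum_{y\in\cB}\nu(y)^\ell .
\end{equation}
Its right side is convex in $\nu$, so the weight vectors with few collisions form a convex body. One point of this body will serve all queries. We take the point with the largest product of coordinates, a choice familiar from Nash bargaining and Lozanovskii's factorization theorem~\cite{Nash,Loz}.

\begin{lemma}\label{lem:weights}
Let $|x|\le M$, and let $\cP\subseteq[0,1]^x$ be a compact convex set containing a strictly positive vector. Let $\mu\in\cP$ maximize $\sum_i\ln\mu_i$ up to an additive error $1/(8\ell^2)$. Accept $\pi\in x^\ell$ if $M^\ell\mu[\pi]\ge1/12$. Then:
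\begin{enumerate}[(i)]
\item for every nonempty $A\subseteq x$ with $\nu_A\in\cP$, at least $3/4$ of $A^\ell$ is accepted;
\item for every $\psi:x^\ell\to[0,\infty)$, we have $\sum_{\pi\ \mathrm{accepted}}\psi(\pi)\le12M^\ell\sum_\pi\mu[\pi]\psi(\pi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (ii) is immediate. For (i), put $\delta=1/\ell$. We claim that $\sum_i\nu_i/\mu_i\le(1+\delta)M$ for all $\nu\in\cP$. Otherwise take $\tau=\delta/((1+\delta)M)$. Replacing $\mu$ by $(\mu+\tau\nu)/(1+\tau)\in\cP$ increases the objective by
\begin{align*}
\sum_i\ln\Big(1+\frac{\tau\nu_i}{\mu_i}\Big)-|x|\ln(1+\tau)
&\ge\ln\Big(1+\tau\sum_i\frac{\nu_i}{\mu_i}\Big)-M\tau\\
&>\ln(1+\delta)-\frac\delta{1+\delta}\ \ge\ \frac{\delta^2}8,
\end{align*}
a contradiction. For $\pi$ uniform in $A^\ell$, the claim gives
\[
\E\,\frac1{M^\ell\mu[\pi]}=\Big(\frac1M\sum_i\frac{(\nu_A)_i}{\mu_i}\Big)^\ell\le(1+1/\ell)^\ell\le3 .
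\]
Markov's inequality proves (i).
\end{proof}

The bodies used below are defined by explicit convex inequalities, are closed under decreasing coordinates, and contain $[0,1/(nM)]^x$. The ellipsoid method therefore finds a suitable $\mu$ with $\tO(1)$ bits in polynomial time.

\subsection{Two Indexes in Near-Linear Space}

Replace every element of $\Omega$ by a group of $h$ copies, where $h=\tO(1)$ is at least the square of every path length used. Multiply $S_0$, $f$ and $M$ by $h$. This changes neither the problem nor $\alpha$ and $\beta$. A \emph{witness} for $x$ is a set $A\subseteq q\cap x$ of size $S_0$ that is a union of groups. Every $x$ with $|q\cap x|\ge S_0$ has one.

Fix a family $\cB\subseteq\cC$ of $m$ sets and a positive multiple $k$ of $3$. Put
\[
Q=(f/S_0)^k\ \le\ L=(M/S_0)^k .
\]

\begin{theorem}\label{thm:few}
For each $W\ge1$ there is an index with space $\tO(m)$ and query time $\tO(WQL^2)$ that has the following property. If $x\in\cB$ has a witness $A$ with $\sum_{y\in\cB}\nu_A(y)^k\le W$, then the query examines $x$ with probability $\Omega(1/k)$.
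\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:index} with $\ell=k$, $S=S_0$, $U=\infty$, $T=\lceil L\rceil$ and $\omega=12W$. Each set $x$ uses the test of Lemma~\ref{lem:weights} for
\[
\cP_x=\Big\{\nu\in[0,1]^x:\ \sum_{y\in\cB}\nu(y)^k\le W\Big\}.
\]
Lemma~\ref{lem:weights}(ii) and~\eqref{eq:convex} give~\eqref{eq:coll}. For the witness we have $\nu_A\in\cP_x$, so at least $3/4$ of $A^k$ is accepted. By~\eqref{eq:convex} and Markov's inequality, at least $3/4$ of $A^k$ has $B(\pi)\le4W$. Hence at least half of $A^k$ is good for $x$.
\end{proof}

For $c$-NN we cannot assume that there are few near sets. We distinguish two cases. If many near sets overlap the witness substantially, we search a sample of $\cB$ with a lower threshold. Otherwise the weights control the large overlaps, and longer paths separate the sets with small overlaps.

\begin{theorem}\label{thm:worst}
There is an index with space $\tO(m)$ and query time $\tO(Q^{5/4}L^{11/4})$ that has the following property. If some $x\in\cB$ has a witness $A$ with
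\begin{equation}\label{eq:far}
\sum_{y\in\cB\ \mathrm{far}}\nu_A(y)^k\le2,
\end{equation}
then the query examines a near set with probability $\Omega(1/k)$.
\end{theorem}
\begin{proof}
Put
\[
H=Q^{1/4}L^{11/4},\qquad w=LH^{-1/3}=(L/Q)^{1/12}\ge1,\qquad\theta=H^{-1/k}.
\]
A \emph{level} is a multiple $S$ of $h$ with $\theta S_0\le S\le S_0$. For a level $S$ let
\[
z_S=(S_0/S)^k\in[1,H],\qquad \gamma_S=1/(wz_S^{4/3})\le1 .
\]
We build one index for each of the at most $M$ levels, and one more. The query runs all of them.

\emph{The sampled indexes.} For a level $S$, keep each set of $\cB$ independently with probability $\gamma_S$. Apply Theorem~\ref{thm:index} to the sample with this $S$, with both lengths equal to $k$, with $T=\lceil(H/z_S)^{1/3}\rceil$ and $U=\omega=8T$, and with all paths accepted. Condition~\eqref{eq:coll} holds because $B(\pi)\le U$ for active pairs. The space is $\tO(m)$, since
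\[
\gamma_S\,(M/S)^k/T\le\gamma_SLz_S\,(z_S/H)^{1/3}=1 .
\]
The query time is $\tO(Qz_ST^3)=\tO(QH)=\tO(Q^{5/4}L^{11/4})$.

\emph{The weighted index.} Apply Theorem~\ref{thm:index} to $\cB$ with lengths $k$ and $\ell=4k/3$, and with $S=S_0$, $U=8L$, $T=\lceil L^{4/3}\rceil$ and $\omega=264Mw$. Each set $x$ uses the test of Lemma~\ref{lem:weights} for the convex body
\[
\cP_x=\Big\{\nu\in[0,1]^x:\ \nu(x)\le1,\ \ \sum_{y\in\cB}\max\{\nu(y)^\ell-\theta^\ell,0\}\le3Mw\Big\}.
\]
To check~\eqref{eq:coll}, let $\mu$ be the weight vector of $x$. We bound the sum of $\mu[\pi]B(\pi)$ over uncrowded $\pi\in x^\ell$ by splitting the sets $y$ counted in $B(\pi)$ into two classes.
\begin{itemize}
\item The sets with $\mu(y)^\ell\ge2\theta^\ell$ satisfy $\mu(y)^\ell\le2(\mu(y)^\ell-\theta^\ell)$. Together they contribute at most $6Mw$.
\item Every other set has $\mu(y)^{\ell-k}\le2\theta^{k/3}=2H^{-1/3}$. The prefixes of length $k$ have total weight at most $1$, and an uncrowded prefix lies in at most $8L$ sets. So these sets contribute at most $8L\cdot2H^{-1/3}=16w$.
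\end{itemize}
The total is at most $22Mw$, and Lemma~\ref{lem:weights}(ii) gives~\eqref{eq:coll}. The space is $\tO(m)$. The query time is $\tO(Q^{4/3}wL^{8/3})=\tO(Q^{5/4}L^{11/4})$.

\emph{Correctness.} Let $n_S$ be the number of near sets $y\in\cB$ with $|A\cap y|=S$.

Suppose first that $n_S\ge1/\gamma_S$ for some level $S$. With probability at least $1-1/e$, the sample for $S$ contains one of these sets, say $x'$. By~\eqref{eq:far}, the sum of $(|A\cap y|/S)^k$ over the sampled far sets has expectation at most $2\gamma_Sz_S\le2$. So it is at most $4$ with probability at least $1/2$, independently of which near sets are sampled. Assume both events, and put $A'=A\cap x'$. A uniform path in $(A')^k$ lies in at most four sampled far sets on average. Hence at least half of these paths lie in at most eight. Each such path is good for $x'$, by (b) if it is crowded and by (a) otherwise. Since $x'$ is near, the index for $S$ succeeds with probability $\Omega(1/k)$.

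Suppose now that $n_S<1/\gamma_S$ for every level. A near set $y$ with $\nu_A(y)>\theta$ has $|A\cap y|$ equal to some level $S$, and then $\nu_A(y)^\ell=z_S^{-4/3}$. Together with~\eqref{eq:far} this gives
\[
\sum_{y\in\cB}\max\{\nu_A(y)^\ell-\theta^\ell,0\}\le2+\sum_Sn_Sz_S^{-4/3}\le2+Mw\le3Mw .
\]
Thus $\nu_A\in\cP_x$, and $x$ accepts at least $3/4$ of $A^\ell$. By~\eqref{eq:far}, for at least $3/4$ of $A^\ell$ the prefix lies in at most eight far sets. A path with both properties is good for $x$, because an uncrowded path has $B(\pi)\le8L\le\omega T$. So the weighted index succeeds with probability $\Omega(1/k)$.
\end{proof}

\subsection{The Time--Space Trade-off}

\begin{theorem}[Main theorem]\label{thm:main}
For every collection $\cC$ and every $\varphi\in[0,1]$ there is a data structure with space $\tO(n^{1+\varphi\beta})$ that supports the following queries.
\begin{enumerate}[(i)]
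\item It solves $c$-NN in time $\tO\big(n^{\varphi\alpha+(1-\varphi)(5\alpha+11\beta)/4}\big)$.
\item Given $q$ and an upper bound $K\in[1,n]$ on the number of near sets, it reports all $x\in\cC$ with $|q\cap x|\ge S_0$, with probability at least $1-1/n$, in time $\tO\big(Kn^{\varphi\alpha+(1-\varphi)(\alpha+2\beta)}\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
If the exponent of $n$ in either part is at least $1$, we use a linear scan for that part and build no indexes for it. Let
\[
\kappa=\frac{\ln n}{\ln(1/c)},\qquad j=\lfloor\varphi\kappa\rfloor+1,\qquad k=3\Big\lfloor\frac{(1-\varphi)\kappa}3\Big\rfloor+3 .
\]
Then $nc^{j+k}\le1$. The rounding changes the bounds only by factors polynomial in $M$.

Draw open paths of length $j$ with parameter $S_0$. For each open path $\tau$ that lies in a stored set, form the bucket $\cB_\tau=\{x\in\cC:\tau\in x^j\}$. On each bucket build the index of Theorem~\ref{thm:worst}, and those of Theorem~\ref{thm:few} for all powers of two $W\le8n$. The buckets have expected total size at most $n(M/S_0)^j=\tO(n^{1+\varphi\beta})$. In every index, $T^2$ is at most the claimed query time for $K=1$, up to $\tO(1)$ factors. So the shared hash function of Fact~\ref{fact:KU} takes space $\tO(n)$.

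A query visits the buckets of the open paths in $q^j$. There are $\tO(n^{\varphi\alpha})$ of these in expectation. In part (i) it uses Theorem~\ref{thm:worst}. In part (ii) it uses Theorem~\ref{thm:few} with the least available $W\ge2(K+1)$. Since $Q=\tO(n^{(1-\varphi)\alpha})$ and $L=\tO(n^{(1-\varphi)\beta})$, the time bounds follow.

Let $A$ be a witness for $x$. For $\tau$ uniform in $A^j$ we have $x\in\cB_\tau$ and
\[
\E\sum_{y\in\cB_\tau\ \mathrm{far}}\nu_A(y)^k=\sum_{y\in\cC\ \mathrm{far}}\nu_A(y)^{j+k}\le nc^{j+k}\le1 .
\]
So~\eqref{eq:far} holds for at least half of the paths $\tau\in A^j$. In part (ii), the corresponding sum over all $y\in\cB_\tau$ has expectation at most $K+1$. So the hypothesis of Theorem~\ref{thm:few} holds for at least half of them. In either case, Lemma~\ref{lem:path} shows that such a path is open with probability $\Omega(1/j)$.

The query thus finds a near set in (i), or the given set $x$ in (ii), with probability $\Omega(1/(jk))$. Taking $O(jk\log n)$ independent copies reduces the failure probability to $n^{-2}$. A union bound over $x$ completes (ii).
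\end{proof}

We now balance time and space, taking $\varphi=\frac{5\alpha+11\beta}{\alpha+15\beta}$ in (i) and $\varphi=\frac{\alpha+2\beta}{3\beta}$ in (ii).

\begin{corollary}\label{cor:rho}
Let $M>S_0$. Then $c$-NN can be solved with space $\tO(n^{1+\rho})$ and query time $\tO(n^\rho)$, and the reporting problem with space $\tO(n^{1+\rho'})$ and query time $\tO(Kn^{\rho'})$, where
\[
\rho=\frac{5\alpha+11\beta}{\alpha+15\beta}\,\beta,\qquad\rho'=\frac{\alpha+2\beta}3 .
\]
For full containment, $\rho=\frac{11}{15}\beta$ and $\rho'=\frac23\beta$.
\end{corollary}

Preprocessing solves the convex programs and generates the chains. Its expected time is polynomial in $n^{1+\beta}$ and in the hidden factors.

When $c$ and $M/S_0$ are fixed, the polynomial dependence on $M$ can be removed from $c$-NN. If $M>\log^3n$, first keep each element with probability $(\log^3n)/M$. By Chernoff bounds, with high probability all set sizes and all overlaps with a fixed query are preserved, after rescaling, up to $o(S_0)$. This changes $\alpha$ and $\beta$ by $o(1)$. The overhead is then $n^{o(1)}$, apart from storing the input and reading the query.

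\section{Theoretical Comparisons}

Fix the ratios $S_0:f:M$ and let $c\to0$. Both~\eqref{eq:mh} and the Chosen Path exponent are then at least $(1-o(1))\beta$. The next theorem extends this to all list-of-points data structures. It follows the hypercontractive method of~\cite{ALRW,AK}. We include a proof to have an explicit bound for our parameters.

\begin{theorem}\label{thm:lower}
Fix $R=M/S_0>1$ and $c$, and let $\sigma=\lceil2/c\rceil$. Let $b\in(0,1)$ satisfy $R(b-\sigma^{b-1})>1$, and put
\[
\xi=\frac{\ln\big(R(b-\sigma^{b-1})\big)}{\ln\sigma},\qquad\rho_0=\frac{b\,\xi}{1+\xi}.
\]
Suppose $M=n^{o(1)}$ and $M/\log n\to\infty$. Every list-of-points data structure for $c$-NN with expected space at most $nt$ and expected query time at most $t$ has $t\ge n^{\rho_0-o(1)}$. This holds even if all queries have size $S_0$.
\end{theorem}
\begin{proof}
Let the data be $n$ independent uniform strings in $[\sigma]^M$, viewed as sets of (position, symbol) pairs. Let $q$ be a uniform $S_0$-subset of the first set $x$. Each other overlap is binomial with mean at most $cS_0/2$. So with probability $1-o(1)$, the only near set is $x$.

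Put $p=1/R$, $s=1/b$ and $r=(1+\xi)/b$. Then $1<s<r$ and $1/r=b-\rho_0$. We first show that every $g:[\sigma]\to[0,\infty)$ with $\E g^s=1$ satisfies
\begin{equation}\label{eq:hyper}
p\,\E g^r+(1-p)(\E g)^r\le1 .
\end{equation}
Let $\lambda=b(pr+1-p)\ge b$ and
\[
\Phi(z)=1-\lambda-(1-p)z+\lambda z^s-pz^r .
\]
Then $\Phi(1)=\Phi'(1)=0$. For $Z=\sigma^b>1$, the choice of $\xi$ gives $pZ^r+Z=bZ^s$. Hence $\Phi(Z)\ge1-\lambda+(\lambda-b)Z^s\ge1-b>0$, and $\Phi$ has a zero in $(Z,\infty)$. By Descartes' rule for real exponents, $\Phi$ has at most three positive zeros, counted with multiplicity. It follows that $\Phi\ge0$ on $[0,Z]$. Since $g\le Z$ and $(\E g)^r\le\E g\le 1$, the inequality $\E\Phi(g)\ge0$ gives~\eqref{eq:hyper}.

Let $\tilde q$ keep each element of $x$ independently with probability $p$. In one coordinate,~\eqref{eq:hyper} says that conditional expectation given $\tilde q$ is a contraction from $L^s$ to $L^r$. Because $r\ge s$, the standard tensorization by Minkowski's inequality extends this to $M$ coordinates. The query $q$ is $\tilde q$ conditioned on $|\tilde q|=S_0$, an event of probability at least $1/(M+1)$. With $u_j=\Pr(j\in I(q))$ and $v_j=\Pr(x\in\mathcal{A}_j)$, H\"older's inequality gives
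\[
\Pr\big(j\in I(q),\ x\in\mathcal{A}_j\big)\le(M+1)\,u_j^{1-1/r}v_j^{1/s}=(M+1)(u_jv_j)^{\rho_0}u_j^{1-b}v_j^{b-\rho_0}.
\]
The space bound gives $\sum_jv_j\le t$. The time bound gives $\sum_ju_j\le t$ and $(n-1)\sum_ju_jv_j\le t$. The three exponents on the right sum to $1$. A second use of H\"older's inequality therefore bounds the probability of finding $x$ by $(M+1)\,t\,(n-1)^{-\rho_0}$. For random lists, include the expectation over their choice in each sum. Since the probability must be $1-o(1)$, the theorem follows.
\end{proof}

Taking $b=1-1/\sqrt{\ln\sigma}$ gives $\rho_0=(1-o(1))\beta$ as $c\to0$. On the other hand, the ratio $\rho/\beta$ in Corollary~\ref{cor:rho} does not depend on $c$, and it is less than $1$ when $f<M$.

\begin{corollary}
Fix the ratios $S_0:f:M$ with $f<M$, and let $M$ be as in Theorem~\ref{thm:lower}. For all sufficiently small $c$, no list-of-points data structure attains the space and query exponents of Corollary~\ref{cor:rho} simultaneously.
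\end{corollary}

Table~\ref{tab} collects the leading constants for full containment.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
Method & Balanced exponent & Near-linear space\\
\hline
Asymmetric minhash~\cite{SL}, Chosen Path~\cite{CP} & $1$ & --\\
Best list-of-points structure, including~\cite{AK} & $1$ & --\\
LSH with the reduction of~\cite{McC} & $1$ & $4$\\
Paths without weights (Section~\ref{sec:cubic}) & $3/4$ & $3$\\
Theorem~\ref{thm:main}(i), all queries & $11/15$ & $11/4$\\
Theorem~\ref{thm:main}(ii), $K=n^{o(1)}$ & $2/3$ & $2$\\
\hline
\end{tabular}
\caption{Query exponents divided by $\beta$, for $f=S_0$ and fixed $M/S_0>1$, as $c\to0$.}\label{tab}
\end{table}

\section{Conclusion and Future Work}

For short queries and small $c$, the best hashing exponent is not the best exponent for binary inner product search. The query has time to recompute its buckets, and weights on the stored sets make this cheaper than general function inversion. Our index is static, and we have not evaluated it experimentally.

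\medskip\noindent\textbf{Future work}: The first question is whether the exponent $(\alpha+2\beta)/3$ holds for $c$-NN with any number of near sets. The obstacle in our argument is that the collision count~\eqref{eq:convex} need not remain convex once crowded paths are removed. It would also be useful to reduce the preprocessing time and to combine the weights with supermajority filters.

\end{document}
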